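# Rényi information maximization for bandit games

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedily reducing the Shannon entropy of the largest mean reward is a bandit strategy with no exploration parameter, yet it explores at the rate prescribed by Lai and Robbins. We ask what this strategy optimizes when Shannon's entropy is replaced by Rényi's. We answer for Gaussian rewards and any number of arms, without approximating the entropy. For every order $\alpha\in(0,3)$, greedy minimization of Arimoto's conditional Rényi entropy is asymptotically optimal, with the exact constant, for the moment of the regret of order $p=(3-\alpha)/(2\alpha)$. Each positive moment thus has its own entropy, and Shannon's corresponds to the expectation. The expected regret is logarithmic for $\alpha\le1$, grows as $T^{3(\alpha-1)/(2\alpha)+o(1)}$ for $1<\alpha<3$, and is linear for $\alpha\ge3$. For Tsallis entropies, the correspondence holds up to $\alpha=3/2$ and then freezes at $p=1/2$. The posterior variance gives $p=1$, so it also attains the Lai and Robbins bound.

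## 1 Introduction

In a multi-armed bandit game, an agent repeatedly selects an arm and sees only the reward of that arm. It has to keep testing arms that look inferior, and Lai and Robbins (1985) determined how often it must do so to minimize its expected regret. Upper confidence bound (UCB) algorithms reach their bound through a calibrated index, and Thompson sampling reaches it through posterior randomization (Cappé et al., 2013; Kaufmann et al., 2012).

Information maximization contains no explicit reward term. The agent selects the arm whose next reward is most informative about the largest mean. Reddy et al. (2016) proposed this rule for bandits and recovered the Lai and Robbins rate by asymptotic arguments. Barbier-Chebbah et al. (2023) replaced the entropy by a closed-form approximation and proved that the resulting algorithm, AIM, is asymptotically optimal for Gaussian rewards. The approach has since been adapted to structured games (Barbier-Chebbah et al., 2025). In Bayesian optimization, it is known as max-value entropy search (Wang and Jegelka, 2017).

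These works examine which variable should be learned, and they all measure uncertainty by Shannon's entropy. Other measures have been used in information-directed sampling, where the regret enters the decision explicitly (Devraj et al., 2021). They have also been used in Bayesian optimization, through decision-theoretic entropies (Neiswanger et al., 2022) and $\alpha$-divergences (Fernández-Sánchez et al., 2024). To our knowledge, it has not been asked which bandit objective a given entropy optimizes.

The answer involves the distribution of the regret. The exploration rate of UCB is known to control the tail of this distribution (Audibert et al., 2009). Fan and Glynn (2021) established a sharp trade-off between exploration and tail decay, and showed that Gaussian algorithms attaining the Lai and Robbins bound have polynomially growing higher moments. We show that the Rényi entropies trace out this trade-off exactly.

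**Contributions.** Our main result is a bijection between Rényi orders $\alpha\in(0,3)$ and moments $p\in(0,\infty)$, given by $\alpha=3/(2p+1)$. The exact greedy rule of order $\alpha$ is asymptotically optimal for the $p$-th moment of the regret, and all its higher moments grow polynomially. For $\alpha\ge3$, it can commit forever to any arm. We also classify the Tsallis entropies and the variance. The single point $\alpha=1$ is the Gaussian form of the prediction of Reddy et al. (2016). The main technical step is to bound the exact information gains in every posterior state, including those where several arms overlap.

**Organization.** Section 2 fixes the notation and Section 3 defines the strategies. Section 4 states the regret bounds, and Section 5 treats other measures of uncertainty. The appendices contain complete proofs.

## 2 Setting

There are $K\ge2$ arms. Arm $k$ returns independent rewards with law $\mathcal N(\mu_k,1)$. Any known common variance reduces to this case by rescaling. Let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$, and let $\Delta_{\min}$ be the smallest positive gap. Write $N_k(T)$ for the number of pulls of arm $k$ in the first $T$ rounds. The random pseudo-regret and the Lai and Robbins constant are
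$$R(T)=\sum_k\Delta_kN_k(T),\qquad \mathrm{LR}(\mu)=\sum_{k:\Delta_k>0}\frac2{\Delta_k}.\tag{1}$$

For $p>0$, a policy is *$p$-consistent* if $\mathbb E[R(T)^p]=o(T^\delta)$ for every mean vector and every $\delta>0$. The classical lower bound says that $1$-consistent policies satisfy $\liminf\mathbb E[R(T)]/\ln T\ge\mathrm{LR}(\mu)$.

We denote the standard normal density, distribution function and upper tail by $\phi$, $\Phi$ and $\bar\Phi$.

## 3 Rényi information maximization strategies

### 3.1 Design principle and intuition

The agent uses a flat prior. Once each arm has been pulled, its *state* consists of the empirical means $m_k\in\mathbb R$ and the counts $n_k\ge1$. We write
$$s_k=n_k^{-1/2},\qquad N=\max_kn_k,\qquad L=\ln N.$$
Under the posterior, the means are independent variables $\theta_k\sim\mathcal N(m_k,s_k^2)$, with densities $f_k$ and distribution functions $F_k$. Their maximum $M$ has density
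$$f=\sum_kh_k,\qquad h_k=f_k\prod_{j\ne k}F_j.\tag{2}$$

The Rényi entropy of $M$ is $\frac{\alpha}{1-\alpha}\ln\|f\|_\alpha$, where $\|f\|_\alpha=(\int f^\alpha)^{1/\alpha}$. Let $Y_k$ be the next reward of arm $k$. We use the conditional entropy of Arimoto (1977),
$$S_\alpha(M\mid Y_k)=\frac{\alpha}{1-\alpha}\ln\mathbb E\,\|f(\cdot\mid Y_k)\|_\alpha,\tag{3}$$
which is a standard choice because an observation never increases it. For $\alpha=1$, it is understood as the conditional Shannon entropy.

The following heuristic, which the proofs do not use, extends the body and tail picture of Reddy et al. (2016) and Barbier-Chebbah et al. (2023). The leading arm creates a peak of width $N^{-1/2}$, which contributes about $N^{(\alpha-1)/2}$ to $\int f^\alpha$. One more pull of this arm changes that contribution by about $N^{(\alpha-3)/2}$. A challenger that is best with posterior probability $q$ contributes about $q^\alpha$, and pulling it yields a gain of the same order. The two gains balance when
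$$q\approx N^{-p},\qquad p=\frac{3-\alpha}{2\alpha}.$$
The best arm should then be neglected until time $T$ with probability about $T^{-p}$. This is just small enough for the $p$-th moment of the regret to remain subpolynomial.

### 3.2 Main elements of the information gain

Given $M=x$, arm $k$ is best with probability $w_k(x)=h_k(x)/f(x)$. Let $Q_{k,x}$ be the law of $Y_k$ given $\theta_k<x$, so that $Q_{k,\infty}$ is the predictive law. The law of $Y_k$ given $M=x$ is
$$P_{k,x}=w_k(x)\,\mathcal N(x,1)+(1-w_k(x))\,Q_{k,x}.\tag{4}$$
Define the divergence
$$D(P\|Q)=\int\psi\Big(\frac{dP}{dQ}\Big)dQ,\qquad\psi(u)=\frac{u^\alpha-1-\alpha(u-1)}{\alpha-1},$$
with $\psi(u)=u\ln u-u+1$ when $\alpha=1$. By an identity of Sibson (1969), rederived in Appendix A.1, minimizing (3) over $k$ amounts to maximizing
$$G_k=\min_Q\int f(x)^\alpha D(P_{k,x}\|Q)\,dx,\tag{5}$$
where $Q$ ranges over laws with a positive density.

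### 3.3 Rényi information maximization algorithm

> **Algorithm RIM($\alpha$).** Pull each arm once. In every later round, pull an arm minimizing (3), breaking ties arbitrarily, and update its empirical mean and count.

The algorithm depends on neither the horizon nor a confidence level.

## 4 Regret bounds

**Theorem 1.** *Let $\alpha\in(0,3)$, $p=(3-\alpha)/(2\alpha)$ and $\mu\in\mathbb R^K$.*

*(a) Under RIM($\alpha$), $R(T)/\ln T\to p\,\mathrm{LR}(\mu)$ almost surely, and*
$$\lim_{T\to\infty}\frac{\mathbb E[R(T)^r]^{1/r}}{\ln T}=p\,\mathrm{LR}(\mu)\qquad\text{for all }0<r\le p.$$

*(b) This is optimal for $r=p$: every $p$-consistent policy satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)^p]^{1/p}}{\ln T}\ge p\,\mathrm{LR}(\mu).$$

*(c) If the best arm is unique, then under RIM($\alpha$)*
$$\mathbb P\big(R(T)\ge\Delta_{\min}T/2\big)=T^{-p+o(1)},\qquad\mathbb E[R(T)^r]=T^{r-p+o(1)}\quad\text{for all }r>p.$$

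**Theorem 2.** *Let $3\le\alpha<\infty$. There is an integer $\bar n$ such that, for every $\mu$ and every arm $\ell$, with positive probability RIM($\alpha$) pulls each arm other than $\ell$ at most $\bar n$ times.*

For a unique best arm, the two theorems give the following phase diagram.

| Order | Expected regret |
|---|---|
| $0<\alpha<1$ | $\sim\frac{3-\alpha}{2\alpha}\,\mathrm{LR}(\mu)\ln T$ |
| $\alpha=1$ | $\sim\mathrm{LR}(\mu)\ln T$ |
| $1<\alpha<3$ | $T^{3(\alpha-1)/(2\alpha)+o(1)}$ |
| $\alpha\ge3$ | $\Theta(T)$ |

Shannon's entropy is therefore the only Rényi entropy that attains the Lai and Robbins bound. With the collision entropy ($\alpha=2$), almost every run eventually pays a quarter of the Lai and Robbins regret, while the expected regret is $T^{3/4+o(1)}$.

**Sketch of the proof.** The central step is deterministic. Say that a decision rule has *exploration exponent* $p$ if, for every $\varepsilon\in(0,1)$, there is an $n_0$ with the following property. In every state where the rule selects an arm $a$ with $n_a\ge n_0$:

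- **(E1)** if $n_a=N$, then $m_j+s_j\sqrt{2pL}\le m_a+\varepsilon$ for every arm $j$;
- **(E2)** if $n_\ell=N$, then $m_\ell\le m_a+s_a\sqrt{2(1+\varepsilon)pL}+\varepsilon$.

Appendix A shows that RIM($\alpha$) has exponent $(3-\alpha)/(2\alpha)$. The difficulty is that $M$ does not reveal which arm attains it, so arms can mask one another. We show that, at every sufficiently high confidence level, the arm with the largest upper confidence bound is not masked. This gives a lower bound on the best gain. Upper bounds follow from suitable choices of $Q$ in (5).

Appendix B derives the regret from the exponent. By (E1), an optimal arm has the largest count after a random time with a finite $p$-th moment. Here it matters that (E1) loses no factor in front of $p$. From then on, (E2) limits the pulls of the other arms. The lower bounds in (b) and (c) adapt the change-of-measure arguments of Lai and Robbins (1985) and Fan and Glynn (2021). Theorem 2 is proved in Appendix C. ∎

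## 5 Extensions

**Other measures of uncertainty.** The Tsallis (1988) entropy of $M$ is $(1-\int f^\alpha)/(\alpha-1)$. It is an increasing function of the Rényi entropy, but its expected decrease defines a different rule.

**Theorem 3.** *The conclusions of Theorem 1 hold for the greedy minimization of*

1. *the expected Tsallis entropy of $M$ of any order $\alpha>0$, with $p=\max\{\frac{3-\alpha}{2\alpha},\frac12\}$;*
2. *the expected posterior variance of $M$, with $p=1$.*

The proof is in Appendix D. The transition at $\alpha=3/2$ has a simple interpretation. Pulling a challenger multiplies the main peak of $f$ by a random factor $1+O(q)$ of mean one. The quantity $\|f\|_\alpha$ is homogeneous of degree one and gains nothing from this on average. In contrast, $\int f^\alpha$ changes by a fraction of order $q^2$, which competes with the leader's $1/N$ as soon as $q\approx N^{-1/2}$.

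**Misspecified noise.** Conditions (E1) and (E2) do not involve the true reward law. If the rewards are only sub-Gaussian with variance proxy $v$, the expected regret of RIM($\alpha$) remains logarithmic whenever $\alpha\le3/(2v+1)$. See the remark after Theorem 4.

## 6 Conclusion

The entropy used to learn the largest mean determines the agent's attitude to risk. Each Rényi order below 3 is optimal for one moment of the regret, and the expectation singles out Shannon's entropy within this family. Outside the family, the variance is optimal for the expectation as well.

The results are asymptotic, and we have not tracked how the constants depend on $K$. Non-Gaussian posteriors remain to be treated, as does the rule that averages the Rényi entropy itself instead of using (3).

# Appendix

## A Towards the exploration exponent

Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and $K$ and may change from line to line. A quantity is *negligible* if it is $O(N^{-b})$ for every $b>0$, uniformly over the states considered. We set
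$$\Gamma=\max_kG_k,\qquad Z=\int f^\alpha,\qquad\beta=\min(2,\alpha),\qquad\gamma=\max(2,\alpha).$$

### A.1 Elementary facts

We first prove (5). Let $g_x$ be the density of $P_{k,x}$ and $v(y)=(\int f(x)^\alpha g_x(y)^\alpha dx)^{1/\alpha}$. By Bayes' formula, $\mathcal A_k:=\mathbb E\|f(\cdot\mid Y_k)\|_\alpha=\int v$. Let $Q^*$ have density $v/\mathcal A_k$. For $\alpha\ne1$, Fubini's theorem gives
$$\int f^\alpha D(P_{k,x}\|Q)\,dx=\frac{\mathcal A_k^\alpha-Z}{\alpha-1}+\mathcal A_k^\alpha D(Q^*\|Q).$$
Thus $G_k=(\mathcal A_k^\alpha-Z)/(\alpha-1)$, which is a decreasing function of (3). For $\alpha=1$, the left side equals $I(M;Y_k)+D(Q_{k,\infty}\|Q)$, so $G_k=I(M;Y_k)$.

Comparing the functions at $u=0$, $u=1$ and $u=\infty$ gives
$$c(\sqrt u-1)^2\le\psi(u)\le C\big(|u-1|^2+|u-1|^\gamma\big).\tag{6}$$
In particular, $D(P\|Q)\ge c\,(P(E)-Q(E))^2$ for every event $E$. Since $f\le\sum_kf_k$,
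$$f\le K\sqrt N,\qquad Z\le C\max\big(1,N^{(\alpha-1)/2}\big).\tag{7}$$
Since also $f\le f_j+F_j\sum_{k\ne j}f_k$, every arm $j$ satisfies
$$f(x)\le K\sqrt N\,e^{-n_j(x-m_j)^2/2}\qquad\text{for }x\le m_j.\tag{8}$$

### A.2 Lower bound on the best gain

**Lemma 1.** *There is $z_0=z_0(K)\ge1$ such that, in every state, if $z\ge z_0$ and $b$ maximizes $m_k+zs_k$, then*
$$G_b\ge c\,s_b^2\min\Big\{z^{-1}s_b^{1-\alpha}e^{-\alpha z^2/2},\ N^{(\alpha-1)/2}\Big\}.\tag{9}$$

For $\alpha\ge1$, the minimum equals its first entry. Taking $z=z_0$ gives, for every $\alpha>0$,
$$\Gamma\ge c\min\big(1,N^{(\alpha-3)/2}\big).\tag{10}$$
Negligible terms can therefore be dropped from upper bounds on $\Gamma$ when $N$ is large, at the cost of a factor 2.

*Proof.* Write $s=s_b$ and $u=m_b+zs$. We construct two sets of values of $M$ on which the laws $P_{b,x}$ are separated.

*A tail set.* On $I=[u,u+s/z]$, every $F_j$ is at least $1/2$. Hence $h_b\ge2^{1-K}e^{-3/2}\phi(z)/s$ there. Moreover, $\int_If\le K\bar\Phi(z)\le K\phi(z)/z$. By Markov's inequality,
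$$B_1=\{x\in I:f(x)\le2K\phi(z)/s\}$$
has length at least $s/(2z)$. On this set, $w_b\ge\omega:=2^{-K}e^{-3/2}/K$. The lower bound on $h_b$ also gives
$$\int_{B_1}f^\alpha\ge c\,z^{-1}s^{1-\alpha}e^{-\alpha z^2/2}.$$

*A body set.* Fix $\lambda>0$ with $\bar\Phi(\lambda/\sqrt2)\le\omega/100$. Let $E=(m_b+\lambda,\infty)$ and $\chi(\theta)=\Phi(\theta-m_b-\lambda)$, so that $P_{b,x}(E)=\mathbb E[\chi(\theta_b)\mid M=x]$. Put $\bar\chi=\mathbb E\chi(\theta_b)$ and $\delta=\mathbb E|\chi(\theta_b)-\bar\chi|$. Then $\bar\chi=\bar\Phi(\lambda/\sqrt{1+s^2})\le\omega/100$. As $\chi$ is nonnegative and 1-Lipschitz, $\delta\le\min(s,2\bar\chi)$.

By Markov's inequality, $M$ belongs to
$$B_0=\{x:P_{b,x}(E)\le\bar\chi+4\delta\}$$
with probability at least $3/4$. If $\alpha\le1$, (7) gives $\int_{B_0}f^\alpha\ge cN^{(\alpha-1)/2}$. If $\alpha>1$, take $z_0$ with $(K+1)\bar\Phi(z_0)\le1/4$. Then $B_0\cap[m_b-zs,u]$ has probability at least $1/2$, and Hölder's inequality gives
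$$\int_{B_0}f^\alpha\ge c(zs)^{1-\alpha}\ge c\,z^{-1}s^{1-\alpha}e^{-\alpha z^2/2}.$$

*Separation.* We claim that $\omega(\chi(u)-\bar\chi)\ge6\delta+\omega s/3$.

- If $zs\ge\lambda$, then $\chi(u)\ge1/2$. The left side is at least $0.49\,\omega$, whereas $6\delta\le0.12\,\omega$ and $s\le1$.
- If $zs<\lambda$, then $\chi(u)-\chi(m_b)\ge zs\phi(\lambda)$ and $|\bar\chi-\chi(m_b)|\le s$. The left side is at least $7s$ once $z_0$ is large enough.

For $x\in B_1$, we have $F_b(x)\ge1/2$, so $|Q_{b,x}(E)-\bar\chi|\le2\delta$. By (4) and the claim,
$$P_{b,x}(E)\ge\bar\chi+4\delta+\omega s/3\qquad\text{on }B_1.$$
Whatever $Q$ is, $|P_{b,x}(E)-Q(E)|\ge\omega s/6$ therefore holds throughout $B_0$ or throughout $B_1$. Together with (5) and (6), this proves (9). ∎

### A.3 Upper bounds on the gain of an arm

**Lemma 2.** *There are constants $A$ and $\bar n$, depending only on $\alpha$, with the following property. Let $n_a\ge\bar n$, and translate the means so that $m_a=0$. For $\zeta\in[0,\infty]$, put $D_\zeta(x)=D(P_{a,x}\|Q_{a,\zeta})$. Then*
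$$D_\zeta(x)\le A(x^2+s_a^2)e^{Ax^2}\qquad(x\in\mathbb R),\tag{11}$$
$$D_\zeta(x)\le A\,w_a(x)^2e^{Ax^2}+A\Big(\int_\zeta^xe^{A\theta^2}f_a(\theta)\,d\theta\Big)^2\qquad(x\ge0).\tag{12}$$
*Moreover, for every arm $j$ and every $v\ge0$,*
$$\int_{-\infty}^{m_j-vs_j}f^\alpha D_\zeta\le CN^{\alpha/2}e^{-\alpha v^2/4}.\tag{13}$$

*Proof.* Write $s=s_a$. Let $g$ be the density of $Q=Q_{a,\zeta}$, and define the norm $\|h\|_Q=(\int|h|^\gamma g^{1-\gamma})^{1/\gamma}$. Identifying laws with their densities, put $d(P)=\|P-Q\|_Q$. By (6), $D(P\|Q)\le C(d(P)^2+d(P)^\gamma)$.

Let $\vartheta$ have the law of $\theta_a$ given $\theta_a<\zeta$. Its density is at most $2f_a$, so $\mathbb E\vartheta^2\le2$. Jensen's inequality gives
$$g(y)=\mathbb E\phi(y-\vartheta)\ge e^{-1}\phi(y-\mathbb E\vartheta).$$
With $\phi_\theta=\phi(\cdot-\theta)$, a Gaussian integration then yields $\|\partial_\theta\phi_\theta\|_Q\le Ce^{\kappa\theta^2}$ for some $\kappa=\kappa(\alpha)$. Hence $\|\phi_\theta-\phi_0\|_Q\le C|\theta|e^{\kappa\theta^2}$. Averaging over $\vartheta$ gives $\|g-\phi_0\|_Q\le Cs$ if $\bar n$ is large enough. Consequently,
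$$d(\phi_\theta)\le C\rho(\theta),\qquad\rho(\theta):=(|\theta|+s)e^{\kappa\theta^2}.$$
By (4), $d(P_{a,x})\le Cw_a(x)\rho(x)+d(Q_{a,x})$. We bound the last term in two ways.

First, by convexity,
$$d(Q_{a,x})\le C\,\mathbb E[\rho(\theta_a)\mid\theta_a<x]\le C(|x|+s)e^{2\kappa x^2}.$$
For $x\ge0$, the second inequality follows from $F_a(x)\ge1/2$. For $x<0$, it holds because the conditional law of $x-\theta_a$ is stochastically dominated by the law of $|\mathcal N(0,s^2)|$. This proves (11).

Second,
$$Q_{a,x}-Q=\frac1{F_a(x)}\int_\zeta^x(\phi_\theta-g)f_a(\theta)\,d\theta.$$
For $x\ge0$, it follows that $d(Q_{a,x})\le C|\int_\zeta^x\rho f_a|$. This quantity is bounded, so its $\gamma$-th power is at most a constant times its square. This proves (12).

Finally, after enlarging $\bar n$, we have $f^{\alpha/2}D_\zeta\le CN^{\alpha/4}$ everywhere. For $x<0$, this follows from (11) and from (8) with $j=a$. For $x\ge0$, it follows from (12), (7) and
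$$f^{\alpha/2}w_a^2\le f^{\alpha/2-\beta'}f_a^{\beta'},\qquad\beta'=\min(2,\alpha/2).$$
Bounding the remaining factor $f^{\alpha/2}$ by (8) and integrating gives (13). ∎

### A.4 The exponent of RIM($\alpha$)

**Proposition 1.** *For $\alpha\in(0,3)$, RIM($\alpha$) has exploration exponent $p=(3-\alpha)/(2\alpha)$.*

*Proof.* Let $a$ be the selected arm, so that $G_a=\Gamma$, and translate so that $m_a=0$. We take $n_0$ large in terms of $\alpha,K,\varepsilon$. Then $N\ge n_a\ge n_0$ is large as well. Inequality (10) reads $\Gamma\ge cN^{-\alpha p}$. We repeatedly use $f^\alpha w_a^2\le f^{\alpha-\beta}f_a^\beta$.

**Proof of (E1).** Assume $n_a=N$. We have $\Gamma\le\int f^\alpha D_\infty$. Let $J=[-Ls_a,Ls_a]$. The integral to the left of $J$ is negligible by (13). By (12) and (7), the integral to the right is at most $CN^Ce^{-cL^2}$, which is also negligible. Applying (11) on $J$ gives
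$$\Gamma\le\frac{CL^2}N\int_Jf^\alpha\le CL^3N^{(\alpha-3)/2}.\tag{14}$$

Suppose that $m_j+s_j\sqrt{2pL}>\varepsilon$ for some $j$. Put $z=\sqrt{2pL}-\varepsilon/2$, and let $b$ maximize $m_k+zs_k$. Since $s_j\le1$, we have $m_b+zs_b>\varepsilon/2$.

If $s_b\le L^{-2}$, then $J$ lies to the left of $m_b-Ls_b$. By (8) and (14), $\Gamma$ is negligible, which contradicts (10). Hence $s_b>L^{-2}$.

Now $e^{-\alpha z^2/2}\ge cN^{-\alpha p}e^{c\varepsilon\sqrt L}$ and $N^{(\alpha-1)/2}=N^{1-\alpha p}$. Lemma 1 gives
$$\Gamma\ge cL^{-7}e^{c\varepsilon\sqrt L}N^{-\alpha p}.$$
This contradicts (14) for large $N$.

**Proof of (E2).** Suppose that (E2) fails. Let $x_0=\max_k(m_k-Ls_k)$. Since $x_0\ge m_\ell-L/\sqrt N$,
$$x_0>s_a\sqrt{2(1+\varepsilon)pL}+\varepsilon/2.\tag{15}$$
Put $q=N^{-(1+\varepsilon/2)p}$ and $A'=A+A/\beta$. Define $\eta>0$ by $(1-\eta)(1+\varepsilon)=1+\varepsilon/2$. For $n_0$ large and $x\ge\varepsilon/2$, we have $\sqrt{n_a}\,e^{(A'+1)x^2}\le e^{\eta n_ax^2/2}$. Therefore
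$$e^{A'x^2}f_a(x)\le q\,e^{-x^2}\qquad\text{for }x\ge x_0.\tag{16}$$
We use $\Gamma\le\int f^\alpha D_{x_0}$. The integral to the left of $x_0$ is negligible by (13). By (12) and (16),
$$\Gamma\le Cq^\beta\int_{x_0}^\infty f^{\alpha-\beta}e^{-\beta x^2}dx+Cq^2\int_{x_0}^\infty f^\alpha\min(1,x-x_0)^2\,dx.\tag{17}$$

If $\alpha\le1$, then $\beta=\alpha$ and $Z\le C$. Thus $\Gamma\le Cq^\alpha=o(N^{-\alpha p})$, which contradicts (10).

Assume now that $1<\alpha<3$. We first show that the best gain controls the density pointwise:
$$f(x)^\alpha(x-x_0)^3\le CL^4\,\Gamma\qquad\text{for }x>x_0.\tag{18}$$
Fix such an $x$. Put $v_k=(x-m_k)/s_k$ and $z=\max(z_0,\min_kv_k)$, and let $b$ maximize $m_k+zs_k$. By the definition of $x_0$, we have $x-x_0\le(v_k+L)s_k$. Hence
$$(x-x_0)f_k(x)\le(v_k+L)\phi(v_k)\le C(z+L)e^{-z^2/2}.$$
The last inequality is immediate if $z=z_0$. Otherwise, it holds because $(v+L)\phi(v)$ decreases for $v\ge1$. In addition, $x\le m_b+zs_b$, so $x-x_0\le(z+L)s_b$. Combining these bounds gives
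$$f(x)^\alpha(x-x_0)^3\le C(z+L)^3s_b^{3-\alpha}e^{-\alpha z^2/2}.$$
If $z\le L$, Lemma 1 bounds the right side by $CL^4\Gamma$. If $z>L$, the right side is negligible, hence at most $\Gamma$. This proves (18).

Because $\alpha<3$, we have $3(1-\beta/\alpha)<1$. By (18), the first integral in (17) is then at most $C(L^4\Gamma)^{1-\beta/\alpha}$. In the second integral, the range $x-x_0\le N^{-2}$ contributes at most $CN^{\alpha/2-6}\le C\Gamma$. The rest contributes at most
$$CL^4\Gamma\int_{N^{-2}}^\infty\min(1,v)^2v^{-3}dv\le CL^5\Gamma.$$
We obtain
$$\Gamma\le Cq^\beta(L^4\Gamma)^{1-\beta/\alpha}+Cq^2L^5\Gamma.$$
For large $N$, the last term is at most $\Gamma/2$. Therefore $\Gamma\le CL^2q^\alpha=o(N^{-\alpha p})$, which again contradicts (10). ∎

## B Proof of Theorem 1

We prove a stronger statement, which holds along each trajectory and at all horizons.

**Theorem 4.** *Suppose that a policy pulls each arm once and then follows a rule with exploration exponent $p>0$. For every $0<\varepsilon<\min(1,\Delta_{\min}/4)$, there is a random variable $V$ with $\mathbb E[V^p]<\infty$ such that, for all $T\ge K$ and all suboptimal arms $a$,*
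$$N_a(T)\le\frac{2(1+\varepsilon)p\ln T}{(\Delta_a-3\varepsilon)^2}+V+2.\tag{19}$$
*Moreover, all conclusions of Theorem 1 hold for this policy and this $p$.*

Two devices below also appear in the analysis of AIM (Barbier-Chebbah et al., 2023): examining the pulls of the most pulled arm, and using part of the gap to make a borderline Gaussian tail integrable.

*Proof.* Let $\hat\mu_{k,n}$ be the average of the first $n$ rewards of arm $k$, and let arm 1 be optimal. Let $\tau$ be the least integer such that $|\hat\mu_{k,n}-\mu_k|\le\varepsilon$ for all $k$ and all $n\ge\tau$. Define
$$U=\sup_{n\ge1}\sqrt n\,(\mu^*-\varepsilon-\hat\mu_{1,n})_+,\qquad V=\max\big(n_0,\ \tau,\ e^{U^2/(2p)}\big).$$
By a union bound, $\tau$ has an exponential tail. Also, for $x\ge0$,
$$\mathbb P(U>x)\le\sum_{n\ge1}e^{-(x+\varepsilon\sqrt n)^2/2}\le e^{-x^2/2-\varepsilon x}\sum_{n\ge1}e^{-\varepsilon^2n/2}.$$
Thus $\mathbb Ee^{U^2/2}<\infty$, and $\mathbb E[V^p]<\infty$.

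Suppose that an arm $a$ is selected with $n_a=N\ge V$. Then $\sqrt{2pL}\ge U$, and (E1) gives
$$\mu^*-\varepsilon\le m_1+s_1U\le m_a+\varepsilon\le\mu_a+2\varepsilon.$$
So $a$ is optimal. Consequently, in any state with $N\ge V+1$, the arm that first reached $N$ pulls is optimal. This arm $\ell$ satisfies $n_\ell=N$ and $m_\ell\ge\mu^*-\varepsilon$.

If a suboptimal arm $a$ is selected by round $T$ with $n_a\ge V+1$, then (E2) applied to $\ell$ gives
$$\Delta_a-3\varepsilon\le\sqrt{2(1+\varepsilon)p\ln T/n_a}.$$
This proves (19). In particular, the policy is $p$-consistent.

Letting $\varepsilon\to0$ in (19) and applying Lemma 3 below gives the almost sure limit in (a). The moments of order $r\le p$ converge by dominated convergence, using (19). Part (b) follows from Lemma 3 and Fatou's lemma.

The upper bounds in (c) follow from (a), Markov's inequality and $R(T)^r\le(T\max_k\Delta_k)^{r-p}R(T)^p$. The lower bounds follow from Lemma 4. ∎

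*Remark.* For sub-Gaussian rewards with variance proxy $v$, the same union bound gives $\mathbb Ee^{U^2/(2v)}<\infty$. Hence (19) holds with $\mathbb E[V^{p/v}]<\infty$, and the expected regret is logarithmic when $p\ge v$.

### B.1 Auxiliary lemmas

Let $\mu$ and $\nu$ differ only in coordinate $k$. Let $\Lambda_n$ be the log-likelihood ratio of $\mu$ to $\nu$ for the first $n$ rewards of arm $k$. For every event $E$ determined by the first $T$ rounds,
$$\mathbb P_\mu\big(E,\ \Lambda_{N_k(T)}\le x\big)\le e^x\,\mathbb P_\nu(E).\tag{20}$$
Under $\mu$, the strong law gives $n^{-1}\max_{i\le n}\Lambda_i\to(\mu_k-\nu_k)^2/2$ almost surely.

**Lemma 3.** *Every $p$-consistent policy satisfies $\liminf N_k(T)/\ln T\ge2p/\Delta_k^2$ almost surely, for each suboptimal arm $k$.*

*Proof.* Fix $\delta\in(0,1/2)$. Take $\nu_k=\mu^*+\delta$, and put
$$b_T=\frac{2(1-2\delta)p\ln T}{(\Delta_k+\delta)^2},\qquad E_T=\{N_k(T)\le b_T\}.$$
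Under $\nu$, the regret on $E_T$ is at least $\delta(T-b_T)$. Markov's inequality gives $\mathbb P_\nu(E_T)\le T^{-p+o(1)}$. By (20),
$$\mathbb P_\mu\big(E_T,\ \Lambda_{N_k(T)}\le(1-\delta)p\ln T\big)\le T^{-\delta p+o(1)}.$$
This is summable along $T=2^i$. Under $\mu$, almost surely $\max_{n\le b_T}\Lambda_n\le(1-\delta)p\ln T$ for all large $T$. By the Borel–Cantelli lemma, only finitely many events $E_{2^i}$ occur. Since $N_k$ is nondecreasing, letting $\delta\to0$ concludes the proof. ∎

**Lemma 4.** *Suppose that (19) holds for every mean vector. If arm 1 is the unique best arm of $\mu$, then $\mathbb P_\mu(R(T)\ge\Delta_{\min}T/2)\ge T^{-p-o(1)}$.*

*Proof.* Fix $B,\delta>0$ and take $\nu_1=\mu^*-\Delta_{\min}-B$, so that arm 1 has gap $B$ under $\nu$. Put $b_T=2(1+\delta)p\ln T/B^2$. With $\mathbb P_\nu$-probability tending to one, $N_1(T)\le b_T$ and the log-likelihood ratio of $\nu$ to $\mu$ is at most $(1+\delta)b_T(B+\Delta_{\min})^2/2$. Exchanging $\mu$ and $\nu$ in (20) gives, for large $T$,
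$$\mathbb P_\mu(N_1(T)\le b_T)\ge\tfrac12\,T^{-p(1+\delta)^2(1+\Delta_{\min}/B)^2}.$$
On this event, $R(T)\ge\Delta_{\min}(T-b_T)$. Let $\delta\to0$ and $B\to\infty$. ∎

## C Proof of Theorem 2

Take the integer $\bar n$ from Lemma 2, and let $B\ge z_0$. Consider any state in which
$$n_j\le\bar n\quad\text{and}\quad m_j\le m_\ell-B\qquad\text{for all }j\ne\ell.\tag{21}$$
Arm $\ell$ maximizes $m_k+z_0s_k$, so Lemma 1 gives $G_\ell\ge c\,s_\ell^{3-\alpha}$. Note that $s_\ell^{3-\alpha}\ge1$.

Let $a\ne\ell$ have $n_a=\bar n$. Translate so that $m_a=0$, and use $G_a\le\int f^\alpha D_\zeta$ with $\zeta=m_\ell\ge B$.

Since $N\le\bar n\,n_\ell$, inequality (13) with $j=\ell$ bounds the integral over $x\le\zeta/2$ by $Cn_\ell^{\alpha/2}e^{-\alpha B^2n_\ell/16}$. This tends to zero as $B\to\infty$, uniformly in $n_\ell\ge1$.

Enlarging $\bar n$ if necessary, we have $e^{Ax^2}f_a(x)\le q_Be^{-x^2}$ for $x\ge B/2$, where $q_B\to0$ as $B\to\infty$. By (12), the integral over $x\ge\zeta/2$ is at most
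$$Cq_B^2\int\Big(f^{\alpha-2}+f^\alpha\min(1,|x-m_\ell|)^2\Big)dx\le Cq_B^2\,s_\ell^{3-\alpha}.$$
For the last inequality, use $f\le\sum_kf_k$. Both $\int f_\ell^{\alpha-2}$ and $\int f_\ell^\alpha(x-m_\ell)^2dx$ are constant multiples of $s_\ell^{3-\alpha}$. Each other arm contributes at most a constant, because $n_j\le\bar n$.

For a sufficiently large fixed $B$, we conclude that $G_a<G_\ell$ in all these states.

By the strong law, there is $B'$ such that $\inf_n\hat\mu_{\ell,n}\ge-B'$ with positive probability. Independently, with positive probability, the first $\bar n$ rewards of every other arm are below $-B'-B$. On the intersection of these events, (21) holds after initialization and persists by induction, since no arm $a\ne\ell$ with $n_a=\bar n$ is selected. ∎

## D Generalization to other measures of uncertainty

By Theorem 4, proving Theorem 3 only requires checking (E1) and (E2). As before, $a$ is the selected arm, $m_a=0$, and $\Gamma$ is the largest gain of the rule under study.

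### D.1 Tsallis entropies

By Bayes' formula, the expected decrease of the entropy is
$$G_k^{\rm Ts}=\int f^\alpha D(P_{k,x}\|Q_{k,\infty})\,dx\ge G_k.$$
Thus Lemma 1 and (10) remain valid. So does (14) when $n_a=N$, since its proof used $D_\infty$ and did not require $\alpha<3$. Let $p=\max\{(3-\alpha)/(2\alpha),1/2\}$.

**Proof of (E1).** For $\alpha\le3/2$, the proof in Appendix A.4 applies unchanged. Let $\alpha>3/2$ and suppose that (E1) fails. As there, with $z=\sqrt L-\varepsilon/2$, we obtain an arm $b$ with $m_b+zs_b>\varepsilon/2$ and $s_b>L^{-2}$.

Fix $x\in J$, so that $x\le\varepsilon/4$ for large $N$, and let $E=(x,\infty)$. There are two cases.

- Suppose that $w_b(x)\le1-F_b(x)$. Since $Q_{b,x}(E)\le1/2$, (4) gives
$$Q_{b,\infty}(E)-P_{b,x}(E)\ge\mathbb E\big[(\Phi(\theta_b-x)-\tfrac12)\mathbf 1_{\theta_b>x}\big]\ge c\,\varepsilon\,\bar\Phi(z).$$
- Otherwise, $f(x)\le f_b(x)/(1-F_b(x))\le(z+1)/s_b\le L^3$, because the Gaussian hazard rate is increasing.

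By (6), the points in the first case contribute at most $C\varepsilon^{-2}\bar\Phi(z)^{-2}\Gamma$ to $\int_Jf^\alpha$. Hence (14) gives
$$\Gamma\le\frac{CL^2}{\varepsilon^2N\bar\Phi(z)^2}\,\Gamma+CL^{3\alpha+3}N^{-3/2}.$$
The coefficient of $\Gamma$ on the right tends to zero, since $N\bar\Phi(z)^2\ge cL^{-1}e^{\varepsilon\sqrt L}$. This contradicts (10), which gives $\Gamma\ge cN^{-3/4}$.

**Proof of (E2).** If (E2) fails, then (15) and (16) hold with the present $p$. Using $D_\infty$ in place of $D_{x_0}$, inequality (17) becomes
$$\Gamma\le Cq^\beta\int_{x_0}^\infty f^{\alpha-\beta}e^{-\beta x^2}dx+Cq^2Z,\qquad\text{with }q^2=o(1/N).$$
For $\alpha\le2$, (7) gives $\Gamma\le Cq^\alpha+Cq^2N^{(\alpha-1)/2}=o(N^{(\alpha-3)/2})$, which contradicts (10).

For $\alpha>2$, the bound $f^{\alpha-2}\le1+f^\alpha$ gives $\Gamma=o((1+Z)/N)$. In view of (10), it suffices to show that $\Gamma\ge cZ/N$.

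From (2), (4) and the formula $\mathbb E[\theta_k-m_k\mid\theta_k<x]=-s_k^2f_k(x)/F_k(x)$, we get
$$\mathbb E[Y_k-m_k\mid M=x]=-s_k^2\,h_k'(x)/f(x).$$
Here $\psi(u)\ge c(u-1)^2$ and $\operatorname{Var}(Y_k)\le2$. By the Cauchy–Schwarz inequality, $D(P_{k,x}\|Q_{k,\infty})$ is at least a constant times the square of this conditional mean. Using $f\ge h_k$ and integrating by parts,
$$G_k^{\rm Ts}\ge c\,s_k^4\int h_k^{\alpha-2}(h_k')^2=\frac{c\,s_k^4}\alpha\int h_k^\alpha\,(-\ln h_k)''\ge\frac c{\alpha N}\int h_k^\alpha.$$
The last step uses $(-\ln h_k)''\ge n_k$, which holds because each $F_j$ is log-concave. Summing over $k$ gives $\Gamma\ge cZ/N$. ∎

### D.2 Posterior variance

The gain is $G_k^{\rm Var}=\operatorname{Var}(\mathbb E[M\mid Y_k])$. We use the inequalities of Chernoff (1981) and Cacoullos (1982): if $X$ is Gaussian with variance $\sigma^2$ and $\Psi$ is Lipschitz, then
$$\sigma^2\,(\mathbb E\Psi'(X))^2\le\operatorname{Var}\Psi(X)\le\sigma^2\,\mathbb E[\Psi'(X)^2].$$
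Take for $X$ the updated empirical mean of arm $k$, whose variance is $1/(n_k(n_k+1))$, and let $\Psi(X)=\mathbb E[M\mid Y_k]$. Then $\Psi'(X)=\Pi_k:=\mathbb P(\theta_k=M\mid Y_k)$. With $\pi_k=\mathbb E\Pi_k$, we obtain
$$\frac{\pi_k^2}{2n_k^2}\le G_k^{\rm Var}\le\frac{\mathbb E[\Pi_k^2]}{n_k^2}.\tag{22}$$
Some $\pi_k$ is at least $1/K$, so $\Gamma\ge cN^{-2}$.

**Proof of (E1).** If $n_a=N$, then $\Gamma\le\pi_aN^{-2}$. Suppose that (E1) fails for $p=1$. Put $z=\sqrt{2L}-\varepsilon/2$ and let $b$ maximize $m_k+zs_k$, so that $m_b+zs_b>\varepsilon/2$.

If $s_b\le L^{-2}$, then $m_b-Ls_b\ge Ls_a$. Thus $\pi_a\le2\bar\Phi(L)$ and $\Gamma$ is negligible, a contradiction. Otherwise, $\pi_b\ge2^{1-K}\bar\Phi(z)$ and (22) give
$$\Gamma\ge cL^{-9}e^{\varepsilon\sqrt{2L}}N^{-2},$$
which contradicts $\Gamma\le N^{-2}$.

**Proof of (E2).** If (E2) fails, then (15) holds with $p=1$. Since $x_0>0$, the maximum defining $x_0$ is attained by an arm other than $a$. Therefore
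$$\Pi_a\le\mathbb P(\theta_a>x_0\mid Y_a)+\bar\Phi(L).$$
Let $\theta,\theta'$ be conditionally independent copies of $\theta_a$ given $Y_a$. Their sum is a centered Gaussian with variance $2(n_a+2)/(n_a(n_a+1))$. For $n_0$ large,
$$\mathbb E\big[\mathbb P(\theta_a>x_0\mid Y_a)^2\big]\le\mathbb P(\theta+\theta'>2x_0)\le\exp\Big(-\frac{n_a+1}{n_a+2}\,n_ax_0^2\Big)\le N^{-2-\varepsilon}.$$
By (22), $\Gamma=o(N^{-2})$, which contradicts $\Gamma\ge cN^{-2}$. ∎
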